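# Exponential Budget Amplification in Unbiased Federated Learning When Clients Value the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing mechanisms for unbiased federated learning (FL) pay for participation in every round, so their cost grows linearly with the number $R$ of rounds. This paper determines the budget needed when clients value the global model and can react to earlier attendance. We use the utilities of Luo et al., which measure model quality by a convergence bound. We assume complete information, and that every unpaid client participates with probability strictly between zero and one. Participation probabilities are hidden and attendance is public. The server can only run public lotteries and make nonnegative payments.

We prove that the least budget inducing full participation in all but the last $k$ rounds is $\Theta(e^{-\Lambda k})$, with constants that depend on the one-round game but not on $R$ or $k$. The lower bound covers every perfect public equilibrium of every such mechanism. The upper bound is attained by a mechanism with only one such equilibrium. The exponent $\Lambda>0$ is the first-moment Lyapunov exponent of an explicit product of random matrices. For smooth convex losses with participation probabilities confined to a compact box, and under an irreducibility condition, we also determine the best equilibrium loss at every budget up to $O(R^{-1/4})$.

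## I. Introduction

In federated learning (FL), a server trains a model on data that stay with its clients. Participation costs the clients computation and communication, so the server usually has to pay for it. With heterogeneous data, hiring only the cheap clients produces a biased model.

Luo, Feng, Wang, Huang and Tassiulas [1] address this by buying a participation probability, or *level*, from every client and reweighting the updates. They also give each client an *intrinsic value* for the model. In their game, each client chooses its level once. The benefit that it draws from other clients' participation therefore plays no part in its choice.

Training lasts many rounds, however, so clients could reward one another by participating more later. There are two obstacles. First, each client has a dominant level in the last round, and without payments backward induction makes it use this level throughout. Second, an absent client may have been either unwilling or unlucky. This raises our first question.

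**Question 1:** *What budget is needed for full participation over most of training, if payments may depend on the whole attendance record?*

Limited availability may put full participation out of reach. There may also be a limit to how much harm clients can do by staying away. This raises a second question.

**Question 2:** *With such limits, what is the best model quality attainable at each budget?*

Both answers come from one effect. A small final prize changes the levels in the last round slightly. To first order, a client is indifferent to a change in its own level, but the other clients are not. The resulting utility differences act as a prize for the preceding round, and the process repeats. We show that each round multiplies the available incentive by a fixed factor $e^\Lambda>1$.

Our contributions assume complete information, positive intrinsic values and an interior unpaid equilibrium.

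- *Exact Amplification Rate:* A budget $B$ can move the levels $k$ rounds before the end by $\Theta(Be^{\Lambda k})$, and no further, as long as this quantity is small (Theorem 1).

- *Price of Full Participation:* With the utilities of [1], full participation in all but the last $k$ rounds costs $\Theta(e^{-\Lambda k})$. Posted prices cost $\Theta(R-k)$ (Theorem 2).

- *Budget–Loss Curve:* For bounded levels and general smooth convex losses satisfying an irreducibility condition, we find the optimal loss at every budget up to $O(R^{-1/4})$ (Theorem 3).

- *Unique Implementation:* Our mechanisms have a unique perfect public equilibrium. They never charge a client, withhold the model or discard an update.

These results describe the limits of incentives. The mechanisms need exact knowledge of the utilities and exactly optimizing clients, and we do not claim that they are efficient to compute.

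## II. Related Works

Most FL incentive mechanisms are static. They use prices [1], transfers among organizations [2], or contracts that elicit private costs [3]. Others reward clients through the accuracy of the model they receive [4], or treat the model as excludable [5]. Zhang, Ma and Chen [6] sustain cooperation by punishment in an infinitely repeated game. Our horizon is finite and known.

Folk theorems for finitely repeated games require several equilibrium payoffs in the stage game, both with observed actions [7] and with public signals [8]. Our stage game has only one. Cooperation can then be restored by reputation [9] or by $\varepsilon$-optimization [10]. The closest idea is due to Conlon [11], who showed that a very small $\varepsilon$ suffices when payoffs are smooth and actions are observed. We treat hidden actions, obtain an exact and unique equilibrium, and prove a matching lower bound. Small fines give unique implementation in [12], where the designer controls the outcome. In [13], the designer only adds payments, but its promises off the equilibrium path may be large. Our budget holds on every history.

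We use the set recursion of Abreu, Pearce and Stacchetti [14]. Lemma 5 adapts the tangent transfers of Fudenberg, Levine and Maskin [15], which are also used in [8]. Following the weights on players' utilities backward through time is in the spirit of [16]. The two-sided estimate in Lemma 2 is known from the theory of the $p$-radius [17], and we include a proof. We are not aware of earlier work that links this exponent to the cost of incentives.

Section III presents the model. Section IV derives the amplification rate. Section V answers the two questions, and Section VI concludes. The proofs are in the Appendix.

## III. Federated Learning and Game Model

### A. FL with Randomized Client Participation

There are $N$ clients and $R$ rounds. In round $r$, client $n$ chooses a level $q_n^r$ and participates with that probability, independently of the others. The vector $q^r$ lies in a product $Q$ of intervals. Let $X^r\in\{0,1\}^N$ be the attendance vector.

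Weighting a participant's update by $a_n/q_n^r$, where $a_n$ is its data share, makes the aggregate unbiased [1, Lemma 1]. A client can apply this weight itself. We assume that attendance is public and that nothing else about the levels is observed.

For constant levels, [1, Theorem 1] bounds the optimality gap by $L(q)/R$, where

$$L(q)=\sum_{n=1}^N g_n\frac{1-q_n}{q_n}+\beta. \tag{1}$$

Here $g_n>0$ is proportional to $a_n^2G_n^2$, the number $G_n$ bounds the client's gradients, and $\beta$ is a constant.

For varying levels we measure quality by the time average of $L(q^r)$. Equal weights are natural because the usual SGD recursion has the form
$$\Delta_{r+1}\le\Big(1-\frac{2}{r+\gamma}\Big)\Delta_r+\frac{V_r}{(r+\gamma)^2},$$
with error $\Delta_r$ and variance term $V_r$. After multiplication by $(r+\gamma)(r+\gamma-1)$, it telescopes to a bound in terms of $\sum_rV_r$. As in [1], our theorems concern this surrogate, which we call the *loss*.

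### B. Mechanism Design over Multiple Rounds

**1) Server's Decision Problem.** The *public history* consists of past attendance vectors and lottery outcomes. A *mechanism with budget $B$* specifies:

- before each round, a public lottery with finitely many outcomes, whose law may depend on the public history;
- after the last round, payments $\pi_n\ge0$ that depend on the public history and always satisfy $\sum_n\pi_n\le B$.

Payments during training are covered, since they can be postponed. The server's problem is

$$\textbf{P1:}\qquad \mathcal L(R,B)=\inf\ \mathbb E\Big[\frac1R\sum_{r=1}^RL(q^r)\Big],$$

where the infimum is over mechanisms with budget $B$ and their equilibria.

**2) Clients' Decision Problem.** Client $n$ has a per-round cost $C_n$ and an intrinsic value $v_n$. It chooses its level as a function of the public history to solve

$$\textbf{P2:}\qquad \max\ \mathbb E\Big[\pi_n-\sum_{r=1}^R\big(C_n(q_n^r)+v_nL(q^r)\big)\Big].$$

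**Remark:** For constant levels and $C_n(q_n)=c_nq_n^2$, this is $R$ times the utility in [1], up to an additive constant. Our $v_n$ is their $v_n/R$, and our budget is $R$ times theirs. We hold the one-round game $(Q,L,C_n,v_n)$ fixed when $R$ varies.

### C. Dynamic Game Formulation

**Definition 1.** An *equilibrium* is a profile of such strategies from which no client can gain by deviating after any public history. This is a perfect public equilibrium.

We divide client $n$'s utility by $v_n$ and write
$$u_n(q)=-L(q)-C_n(q_n)/v_n+\text{const}.$$
The *value* of an equilibrium is the vector with entries $\mathbb E[\pi_n/v_n+\sum_ru_n(q^r)]$.

For $w:\{0,1\}^N\to\mathbb R^N$, let $\Gamma(w)$ be the one-round game with payoffs $u_n(q)+\mathbb E_q\,w_n(X)$. By backward induction, a profile is an equilibrium exactly when, at every history, the levels form a Nash equilibrium of $\Gamma(w)$. Here $w(x)$ is the continuation value after attendance $x$.

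Let $\mathcal V_k(B)$ be the set of values of $k$-round mechanisms with budget $B$ that have a *unique* equilibrium. Then
$$\mathcal V_0(B)=\mathcal P_B:=\Big\{t\ge0:\sum_nv_nt_n\le B\Big\}.$$
We combine mechanisms in two ways.

- *Lottery.* An initial lottery over mechanisms shows that $\mathcal V_k(B)$ is convex.
- *Adding a round.* Suppose that $w$ takes values in $\mathcal V_k(B)$ and that $\Gamma(w)$ has a unique Nash equilibrium, with payoff vector $\operatorname{val}(w)$. Play one round and, after attendance $x$, run a mechanism with value $w(x)$. This shows that $\operatorname{val}(w)\in\mathcal V_{k+1}(B)$.

**Remark:** The server in [1] has no use for unspent money. Paying as promised after training is therefore credible without commitment. Commitment to the payment rule is needed only for uniqueness.

## IV. Amplification Analysis for a Small Budget

### A. Key Assumptions

**Assumption 1.** *We have $N\ge2$ and $v_n>0$ for all $n$, and one of the following holds.*

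- *Basic model: $Q=(0,1]^N$, the loss is (1), and $C_n(q_n)=c_nq_n^2$ with $c_n>0$.*
- *Bounded model: $Q\subset(0,1]^N$ is a compact box. Near $Q$, the functions $L$ and $C_n$ are three times continuously differentiable, $L$ is convex, $\partial_nL<0$ and $C_n''>0$.*

The function $\Phi(q)=L(q)+\sum_nC_n(q_n)/v_n$ is strongly convex, and $\partial_nu_n=-\partial_n\Phi$. Its minimizer $q^0$ is thus the only equilibrium of the unpaid one-round game. We choose the constants in $u_n$ so that $u(q^0)=0$.

**Assumption 2.** *The point $q^0$ is interior to $Q$.*

In the basic model $q_n^0=(v_ng_n/(2c_n))^{1/3}$, and the assumption says that $v_ng_n<2c_n$.

Let $J$ be the all-ones matrix. The Jacobian of $u$ at $q^0$ is
$$D=(J-I)\operatorname{diag}(-\nabla L(q^0)),$$
which is invertible. Put $H=\nabla^2\Phi(q^0)$ and $A=DH^{-1}$. The entry $A_{nm}$ is the first-order benefit to client $n$ of the change in levels caused by an incentive for client $m$.

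**Assumption 3.** *The directed graph with an edge $n\to m$ whenever $A_{nm}\ne0$ is strongly connected.*

This is automatic for separable losses such as (1), because $H$ is then diagonal and $A_{nm}>0$ for $n\neq m$. It is also automatic for data-quantity losses $f(\sum_nb_nq_n)$ with $b_n>0$. There, with $\gamma_n=C_n''(q_n^0)/v_n$, the Sherman–Morrison formula gives, for $n\ne m$,
$$A_{nm}=\frac{-f'b_m}{\gamma_m}\cdot\frac{1+f''b_n^2/\gamma_n}{1+f''\sum_jb_j^2/\gamma_j}>0.$$

Assumptions 1–3 hold from now on. All constants, including those in $O(\cdot)$, depend only on the one-round game. Vector norms are Euclidean, and $\mathbb B$ is the closed unit ball.

### B. One Round of Amplification

Let $X$ be the attendance vector under $q^0$, and define

$$S(X)=\operatorname{diag}\Big(\frac{X_n-q_n^0}{q_n^0(1-q_n^0)}\Big),\qquad M(X)=I+S(X)A^{\mathsf T}. \tag{2}$$

Write $\operatorname{osc}(w)=\max_{x,x'}\|w(x)-w(x')\|$.

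**Lemma 1.** *Every game $\Gamma(w)$ has a Nash equilibrium, and it is unique if $w$ is affine. There is $d_0>0$ such that it is also unique if $d=\operatorname{osc}(w)\le d_0$. In that case the equilibrium $q$ satisfies*
$$\|q-q^0\|=O(d),\qquad \operatorname{val}(w)=\mathbb E_{q^0}\big[M(X)^{\mathsf T}w(X)\big]+O(d^2).$$

*Proof.* See Appendix A.

Let $M_1,M_2,\dots$ be independent copies of $M(X)$, and let $\Pi_k=M_k\cdots M_1$. By submultiplicativity of the operator norm, the following limit exists:

$$\Lambda=\lim_{k\to\infty}\frac1k\ln\mathbb E\|\Pi_k\|. \tag{3}$$

**Lemma 2.** *We have $\Lambda>0$. There are $\kappa_0,K_0>0$ such that, for all $k\ge0$ and all unit vectors $\lambda$,*
$$\kappa_0e^{\Lambda k}\le\mathbb E\|\Pi_k\lambda\|\le K_0e^{\Lambda k}.$$

*Proof.* See Appendix B.

For $W\subset\mathbb R^N$, define
$$T(W)=\operatorname{conv}\{\operatorname{val}(w):\ w\text{ takes values in }W,\ \operatorname{osc}(w)\le d_0\}.$$
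The operator $T$ is monotone and commutes with translations. By Section III-C, $T(\mathcal V_k(B))\subset\mathcal V_{k+1}(B)$.

**Lemma 3.** *There are $b_0,\kappa_1,K_1>0$, with $2K_1b_0\le d_0$, such that whenever $0\le be^{\Lambda k}\le b_0$,*
$$\kappa_1be^{\Lambda k}\,\mathbb B\subset T^k(b\mathbb B)\subset K_1be^{\Lambda k}\,\mathbb B.$$

*Proof.* See Appendix C.

### C. Main Amplification Result

**Theorem 1** (Budget Amplification)**.** *There are $\delta\in(0,1]$ and $\kappa,K>0$ such that the following holds whenever $k\ge1$ and $Be^{\Lambda k}\le\delta$.*

1. *Every $k$-round mechanism with budget $B$ has a unique equilibrium. Its first-round levels satisfy $\|q-q^0\|\le KBe^{\Lambda k}$.*
2. *Every $q$ with $\|q-q^0\|\le\kappa Be^{\Lambda k}$ is played in the first round of some such mechanism.*

*Proof.* See Appendix C.

Theorem 1 has two consequences for longer horizons.

- It applies to the last $k$ rounds of any mechanism, after any history. Play in roughly the last $\ln(1/B)/\Lambda$ rounds is therefore close to unpaid play.
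- At the start of those rounds the available incentive has constant size, however small the budget is.

## V. Equilibrium Analysis

We build mechanisms backward from the last round. Theorem 1 turns the budget into an incentive of constant size. We first enlarge this incentive and then reuse it in every earlier round.

### A. Enlarging and Reusing the Incentive

**Lemma 4.** *For every $r\ge1$ there is an integer $k_0=O(r)$ such that, for all $k\ge0$, the set $\mathcal V_{k+k_0}(\delta e^{-\Lambda k})$ contains a ball of radius $r$ whose center has norm $O(1)$.*

*Proof.* See Appendix D.

Let $Q'=Q$ in the bounded model. In the basic model, let $Q'=[\underline q,1]^N$ for a floor $0<\underline q<\min_nq_n^0$ to be chosen. In both cases a best response for $u_n$ within $Q'$ is also a best response within $Q$. The *security level* of client $n$ is
$$m_n=\min_{q_{-n}}\max_{q_n}u_n(q),$$
taken over $Q'$. We have $m_n<0$, since the other clients can all go below $q^0$.

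To keep track of the loss, we add a coordinate $0$. Fix a prize $B_0$ and a per-round allowance $\rho$ in a bounded range. Let $\mathcal D_k$ consist of the vectors $(z_0,z_1,\dots,z_N)$ for which some $k$-round mechanism with budget $B_0+k\rho$ has a unique equilibrium, with value $(z_1,\dots,z_N)$ and expected total loss at most $-z_0$. This set is convex. Put $U(q)=(-L(q),u(q))$ and

$$F_0=\{U(q)+(-d,t):\ q\in Q',\ 0\le d\le1,\ t\in\mathcal P_\rho\},\qquad F=\operatorname{conv}F_0.$$

Since $D$ is invertible, $u$ maps neighborhoods of $q^0$ onto neighborhoods of $0$. Hence $z^0=(-L(q^0)-\tfrac12,\,0)$ satisfies

$$z^0+\varepsilon_0\mathbb B\subset F,\qquad m_n+\varepsilon_0\le0\quad\text{for all }n, \tag{4}$$

for some $\varepsilon_0\in(0,1]$ independent of $\rho$.

**Lemma 5.** *There is $K_2$ with the following property. Let $0<\varepsilon\le1$ and $r\ge K_2/\varepsilon^3$. Suppose that $z+\varepsilon\mathbb B\subset F$ and that $z_n\ge m_n+\varepsilon$ for every client $n$. If $a+r\mathbb B\subset\mathcal D_k$, then $a+z+r\mathbb B\subset\mathcal D_{k+1}$.*

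*Proof.* See Appendix D.

The radius does not shrink, so Lemma 5 can be applied any number of times.

### B. The Price of Full Participation

**Theorem 2.** *In the basic model there are $\kappa,K>0$ such that the following holds for all integers $0\le k<R$.*

1. *Some mechanism with budget $Ke^{-\Lambda k}$ has a unique equilibrium, and in it every client participates with probability one in each of the first $R-k$ rounds.*
2. *No mechanism with budget below $\kappa e^{-\Lambda k}$ has an equilibrium with this property.*

*Proof.* See Appendix E.

Theorem 2 answers Question 1.

- *(Posted prices)* A price induces level one only if it is at least $2c_n-v_ng_n>0$ per round. Buying the same participation with the prices of [1] costs at least $(R-k)\sum_n(2c_n-v_ng_n)$.
- *(Horizon)* Taking $k=0$, a budget independent of $R$ buys full participation in every round. For fixed $\eta\in(0,1)$, full participation in the first $(1-\eta)R$ rounds costs $\Theta(e^{-\Lambda\eta R})$.
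- *(Threats)* The construction uses the fact that (1) is unbounded as levels approach zero. Clients may end up worse off than at $q^0$. The next theorem allows only bounded threats.

### C. The Optimal Loss at Every Budget

In the bounded model, define
$$\chi(q)=\sum_nv_n\big(m_n-u_n(q)\big)^+,\qquad L^*(\rho)=\min\{L(q):q\in Q,\ \chi(q)\le\rho\}.$$
Thus $\chi(q)$ is the money per round that lifts every client to its security level.

**Theorem 3** (Budget–Loss Curve)**.** *In the bounded model, let*
$$\theta=\min\Big\{1,\frac{\ln^+(1/B)}{\Lambda R}\Big\},$$
*with $\theta=1$ for $B=0$. There is $K$ such that, for all $R\ge1$ and $B\ge0$,*
$$-\frac KR\le\mathcal L(R,B)-\Big[\theta L(q^0)+(1-\theta)L^*(B/R)\Big]\le\frac K{R^{1/4}}.$$
*The upper bound is met by a mechanism with a unique equilibrium.*

*Proof.* See Appendix F.

Theorem 3 answers Question 2 and separates three regimes as $R\to\infty$.

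- *(Exponentially small budgets)* For $B=e^{-bR}$, the limiting loss moves linearly from $L^*(0)$ to $L(q^0)$ as $b$ goes from $0$ to $\Lambda$. For $b\ge\Lambda$ the budget has no effect in the limit.
- *(Intermediate budgets)* All budgets between $e^{-o(R)}$ and $o(R)$ give the same limit $L^*(0)$.
- *(Linear budgets)* Further money helps only by compensating clients who would fall below their security levels. Hidden levels cause no additional loss in the limit.

### D. Properties of the Exponent

For the utilities of [1], the exponent depends only on the unpaid levels. Let
$$\sigma^2=\frac19\sum_n\frac{q_n^0}{1-q_n^0}.$$

**Proposition 1.** *For the loss (1) and quadratic costs, $e^\Lambda\le\sqrt{1+\sigma^2}$. Along any sequence of such games with all $q_n^0\le1/2$ and $\sigma\to\infty$,*
$$e^\Lambda=(1+o(1))\sqrt{2/\pi}\,\sigma.$$

*Proof.* See Appendix G.

In such systems, one round multiplies the incentive by a factor of the order of the square root of the expected number of unpaid participants.

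## VI. Conclusion and Future Work

When clients value the model and observe attendance, future participation can replace almost all of the money that posted prices spend. We identified the exact rate at which a final payment is amplified. This rate gives the price of full participation and the optimal loss at every budget.

The analysis assumes complete information, exact optimization and a public attendance record. It is open how much amplification survives when the utilities are only approximately known, and whether private messages from the server can increase the exponent.

## Appendix

We write $h_W(\lambda)=\sup_{z\in W}\langle\lambda,z\rangle$. We repeatedly use one fact: a convex set whose support function dominates that of a ball contains every smaller concentric ball.

### A. Proof of Lemma 1

Let $p_n(q)=\partial_n\mathbb E_q\,w_n(X)$. This does not depend on $q_n$. Client $n$'s payoff is therefore strictly concave in $q_n$, with derivative $p_n(q)-\partial_n\Phi(q)$.

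A continuous game on a compact box, with each payoff concave in the player's own action, has a Nash equilibrium [18]. In the basic model we may restrict to such a box, because $p$ is bounded and $\partial_n\Phi\to-\infty$ as $q_n\to0$.

The equilibria are the solutions $q\in Q$ of

$$\langle\nabla\Phi(q)-p(q),\,q'-q\rangle\ge0\quad\text{for all }q'\in Q. \tag{5}$$

Let $\mu>0$ be a strong convexity modulus of $\Phi$. Adding (5) for two equilibria $q,q'$ gives
$$\mu\|q-q'\|^2\le\langle p(q)-p(q'),q-q'\rangle.$$
If $w$ is affine, then $p$ is constant and $q=q'$. In general, the first and second derivatives of $\mathbb E_q\,w(X)$ are $O(d)$. So $p$ is $O(d)$-Lipschitz, and $q=q'$ for small $d$.

Taking $q'=q^0$ in (5) gives $\mu\|q-q^0\|\le\|p(q)\|=O(d)$. For small $d$ the equilibrium is thus interior, and $\nabla\Phi(q)=p(q)$. Differentiating the Bernoulli probabilities gives $p(q^0)=\mathbb E_{q^0}[S(X)w(X)]$. Hence
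$$q-q^0=H^{-1}\mathbb E_{q^0}[Sw]+O(d^2).$$
Finally, $u(q)=D(q-q^0)+O(d^2)$ and $\mathbb E_q\,w=\mathbb E_{q^0}w+O(d^2)$. Their sum is $\mathbb E_{q^0}[(I+AS)w]+O(d^2)$. ∎

### B. Proof of Lemma 2

*Spanning.* We first show that, for $\lambda\ne0$, the possible values of $\Pi_N\lambda$ span $\mathbb R^N$.

The span of the values of $M$ contains $I=\mathbb EM$. It also contains $E_n=e_ne_n^{\mathsf T}A^{\mathsf T}$, as one sees by changing only $X_n$. So the span of the values of $\Pi_N$ contains every product of at most $N$ of the matrices $E_n$.

Since $A$ is invertible, some $E_n\lambda$ is a nonzero multiple of $e_n$. Also $E_me_n=A_{nm}e_m$. By Assumption 3, at most $N-1$ further factors reach every basis vector.

*Two-sided estimate.* By spanning, $\mathbb E\|Y\Pi_N\lambda\|>0$ for every matrix $Y\neq0$ and every $\lambda\ne0$. By compactness, there is $c>0$ with
$$\mathbb E\|Y\Pi_N\lambda\|\ge c\|Y\|\|\lambda\|.$$
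Let $\alpha_k=\mathbb E\|\Pi_k\|$. Independence gives

$$\mathbb E\|\Pi_{k+N}\lambda\|\ge c\,\alpha_k\|\lambda\|. \tag{6}$$

Applying (6) to $j$ consecutive blocks gives $\alpha_{j(k+N)}\ge(c\alpha_k)^j$. Letting $j\to\infty$ yields $c\alpha_k\le e^{\Lambda(k+N)}$, which is the upper bound.

Submultiplicativity gives $\alpha_k\ge e^{\Lambda k}$, so (6) gives the lower bound for $k\ge N$. For smaller $k$, use $\mathbb E\|\Pi_k\lambda\|\ge\|\mathbb E\Pi_k\lambda\|=\|\lambda\|$. This inequality holds for all $k$ and also shows that $\Lambda\ge0$.

*Positivity.* Suppose that $\Lambda=0$. The sequence $\Pi_k\lambda$ is a martingale, so $\mathbb E\|\Pi_k\lambda\|$ is nondecreasing. By the upper bound it has a finite limit $\psi(\lambda)$. The function $\psi$ is a norm and satisfies $\psi(\lambda)=\mathbb E\psi(M\lambda)$.

Let $\lambda$ be an extreme point of its unit ball. Then
$$\lambda=\sum_{x:\,M(x)\lambda\ne0}\Pr(x)\,\psi(M(x)\lambda)\,\frac{M(x)\lambda}{\psi(M(x)\lambda)}$$
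is a convex combination of points of that ball. Hence every $M(x)\lambda$ is a multiple of $\lambda$. All values of $\Pi_N\lambda$ then lie on one line. This contradicts spanning, since $N\ge2$. ∎

### C. Proofs of Lemma 3 and Theorem 1

**Lemma 3.** The case $b=0$ is immediate, so let $b>0$. If $\operatorname{diam}W\le d_0$, the values $w(x)\in W$ can be chosen separately for each $x$. Lemma 1 then gives

$$\big|h_{T(W)}(\lambda)-\mathbb E\,h_W(M\lambda)\big|\le K'\|\lambda\|(\operatorname{diam}W)^2 \tag{7}$$

for a constant $K'$.

Let $W_j=T^j(b\mathbb B)$, $K_1=2K_0$ and $\kappa_1=\kappa_0/2$. Take $b_0\le d_0/(2K_1)$. The claim holds for $k=0$, because $\kappa_0\le1\le K_0$. Suppose that it holds for all $j<k$, so that (7) applies to each such $W_j$. For a unit vector $\lambda$, telescoping gives
$$h_{W_k}(\lambda)-b\,\mathbb E\|\Pi_k\lambda\|=\sum_{j=0}^{k-1}\mathbb E\big[h_{W_{j+1}}(\Pi_{k-1-j}\lambda)-h_{W_j}(\Pi_{k-j}\lambda)\big].$$
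By (7) and Lemma 2, the absolute value of this sum is at most
$$\sum_{j=0}^{k-1}K'K_0e^{\Lambda(k-1-j)}\big(2K_1be^{\Lambda j}\big)^2\le K''\big(be^{\Lambda k}\big)^2,\qquad K''=\frac{4K'K_0K_1^2}{e^\Lambda-1}.$$
Require also that $K''b_0\le\kappa_0/4$. Then
$$\tfrac34\kappa_0be^{\Lambda k}\le h_{W_k}(\lambda)\le2K_0be^{\Lambda k},$$
which completes the induction. ∎

**Theorem 1.** Let $b=B/\min_nv_n$, so that $\mathcal P_B\subset b\mathbb B$. Put $\delta=\min\{1,b_0\min_nv_n\}$.

We claim that, for $j\le k$, every $j$-round mechanism with budget $B$ has a unique equilibrium, with value in $T^j(b\mathbb B)$. This is true for $j=0$. If it is true for $j-1$, then after each first lottery outcome the continuation values have oscillation at most $2K_1be^{\Lambda(j-1)}\le d_0$. Lemma 1 gives the claim for $j$. For $j=k$ it also gives the bound in part 1.

The set $\mathcal P_B$ contains a ball of radius $B/(2\sum_nv_n)$. Lemma 3 therefore gives $\kappa'>0$ and a point $a\in\mathcal P_B$ such that

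$$a+\kappa'Be^{\Lambda j}\,\mathbb B\subset\mathcal V_j(B)\qquad\text{whenever }j\ge0\text{ and }Be^{\Lambda j}\le\delta. \tag{8}$$

Given $q$ as in part 2, set $w_n(x)=a_n+\partial_n\Phi(q)x_n$. Near $q^0$ we have $\|\nabla\Phi(q)\|=O(\|q-q^0\|)$. For small $\kappa$, the map $w$ thus takes values in the ball (8) with $j=k-1$. The point $q$ solves (5), and it is the only solution because $w$ is affine. ∎

### D. Proofs of Lemmas 4 and 5

**Lemma 4.** Fix $\ell$ with $\kappa_1e^{\Lambda\ell}\ge2$. Then fix $b\in(0,\kappa'\delta]$ with $be^{\Lambda\ell}\le b_0$. Lemma 3 gives $T^\ell(b\mathbb B)\supset2b\mathbb B$.

The ball $a+jb\mathbb B$ contains $y+b\mathbb B$ for every $y\in a+(j-1)b\mathbb B$. By monotonicity and translation invariance,
$$T^\ell(a+jb\mathbb B)\supset a+(j+1)b\mathbb B\qquad(j\ge1).$$
By (8), $\mathcal V_k(\delta e^{-\Lambda k})$ contains $a+b\mathbb B$ with $\|a\|=O(1)$. Take $k_0=\ell\lceil r/b\rceil$. ∎

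**Lemma 5.** Fix a unit vector $\lambda\in\mathbb R^{1+N}$. We construct a point $f=U(q)+(-d,t)\in F_0$ and an affine map $\tau:\{0,1\}^N\to\mathbb R^{1+N}$ with three properties:

- (a) $\langle\lambda,f-z\rangle\ge\varepsilon/2$;
- (b) $\tau(x)\perp\lambda$, $\ \mathbb E_q\tau=0$ and $\|\tau(x)\|=O(1/\varepsilon)$;
- (c) $q$ is a Nash equilibrium of $\Gamma((\tau_1,\dots,\tau_N))$.

The map has the form
$$\tau(x)=\sum_{n:\,p_n\ne0}p_n(x_n-q_n)\Big(e_n-\frac{\lambda_n}{\lambda_{n'}}e_{n'}\Big),$$
where $p_n$ is a slope and $n'\ne n$ is a partner coordinate of client $n$. Property (b) holds if the slopes are bounded and $1/|\lambda_{n'}|=O(1/\varepsilon)$. The coefficient of $x_n$ in $\tau_n$ is $p_n$. So (c) holds if, for each client, either $p_n=\partial_n\Phi(q)$, or $p_n=0$ and $q_n$ is a best response for $u_n$.

Let $i$ and $j$ index the largest and second largest of $|\lambda_0|,\dots,|\lambda_N|$. Then $|\lambda_i|\ge(N+1)^{-1/2}$. Let $c>0$ be a small constant.

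*Case 1: $i=0$ or $|\lambda_j|\ge c\varepsilon$.* Let $f$ maximize $\langle\lambda,\cdot\rangle$ over $F_0$. Since $z+\varepsilon\lambda\in F$, property (a) holds. Set $p_n=\partial_n\Phi(q)$ for all clients. Use the partner $i$ for $n\ne i$, and the partner $j$ for $n=i$.

*Case 2: $i\ge1$ and $|\lambda_j|<c\varepsilon$.* Now $\lambda$ is within $2\sqrt Nc\varepsilon$ of $\operatorname{sign}(\lambda_i)e_i$.

- If $\lambda_i>0$, let $f$ maximize $f_i$ over $F_0$. Then $f_i-z_i\ge\varepsilon$.
- If $\lambda_i<0$, let $f=U(q)$ at a profile attaining the min-max $m_i$. Then $z_i-f_i\ge\varepsilon$.

In both situations $q_i$ is a best response for $u_i$, and for small $c$,
$$\langle\lambda,f-z\rangle\ge\varepsilon-2\sqrt Nc\varepsilon\operatorname{diam}F\ge\varepsilon/2.$$
Set $p_i=0$. For every other client set $p_n=\partial_n\Phi(q)$ and use the partner $i$.

With $f$ and $\tau$ in hand, let
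$$w(x)=a+(r-\varepsilon/4)\lambda+\tau(x).$$
If $K_2\ge1$ is large enough, then $\|\tau(x)\|^2\le r\varepsilon/4$. Hence
$$\|w(x)-a\|^2=(r-\varepsilon/4)^2+\|\tau(x)\|^2\le r^2,$$
so $w(x)\in\mathcal D_k$.

Play one round, continue with a mechanism for $w(x)$, and add $v_nt_n$ to client $n$'s final payment. By (c) and Lemma 1, this mechanism has a unique equilibrium, which starts with $q$. Thus $f+\mathbb E_qw\in\mathcal D_{k+1}$. By (a) and (b),
$$h_{\mathcal D_{k+1}}(\lambda)\ge\langle\lambda,a+z\rangle+r+\varepsilon/4.$$
Since $\lambda$ was arbitrary, $\mathcal D_{k+1}$ contains $a+z+r\mathbb B$. ∎

### E. Proof of Theorem 2

Let $\mathbf 1$ be the all-ones vector.

*Lower bound.* At the start of round $R-k$ there are $k+1$ rounds left, and the levels equal $\mathbf 1\ne q^0$. By Theorem 1, either $Be^{\Lambda(k+1)}>\delta$, or $\|\mathbf 1-q^0\|=O(Be^{\Lambda(k+1)})$. In both cases $B\ge\kappa e^{-\Lambda k}$ for a constant $\kappa>0$.

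*Upper bound.* We first choose a punishment. The loss is unbounded near zero, so some $\hat q$ has $u_n(\hat q)<u_n(\mathbf 1)$ for all $n$. Choose $s\in(0,1)$ small enough that $y=(1-s)u(\hat q)$ still has this property. Then
$$\omega=u(\mathbf 1)-y$$
has positive entries.

As $\underline q\to0$, every $m_n$ tends to $-\infty$. Fix the floor so that $\hat q\in Q'$ and $m_n<y_n$ for all $n$, and take $\rho=0$. By (4), the point $z=(1-s)U(\hat q)+sz^0$ satisfies the hypotheses of Lemma 5 for some constant $\varepsilon>0$. Its client coordinates are $y$.

Let $p_n=\partial_n\Phi(\mathbf 1)>0$ and $P=\sum_np_n/\omega_n$. Fix
$$r=\max\{1,\ K_2/\varepsilon^3,\ P\|\omega\|\}.$$

For some budget $B=O(e^{-\Lambda k})$, the set $\mathcal V_k(B)$ contains a ball $a+r\mathbb B$. For $k\ge k_0$, this follows from Lemma 4 with $B=\delta e^{-\Lambda(k-k_0)}$. For $k<k_0$, take $B=2r\sum_nv_n$ and use unconditional payments.

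The expected total loss is bounded over the mechanisms that give this ball, since values and payments are bounded and costs are nonnegative. So $\mathcal D_k$, with $B_0=B$, contains a ball of radius $r$ that projects onto $a+r\mathbb B$. Applying Lemma 5 repeatedly and projecting gives

$$a+jy+r\mathbb B\subset\mathcal V_{k+j}(B)\qquad\text{for all }j\ge0. \tag{9}$$

Put $a^j=a+j\,u(\mathbf 1)$. We show by induction that $a^j$ is the value of a $(k+j)$-round mechanism with budget $B$ whose unique equilibrium has full participation in its first $j$ rounds. The case $j=0$ is clear.

Suppose that the claim holds for $j$. By (9), $\mathcal V_{k+j}(B)$ contains
$$a+jy-P\omega=a^j-(j+P)\omega.$$
It also contains $a^j$. By convexity it contains, for every $x$,
$$w(x)=a^j-\Big(\sum_n(1-x_n)\frac{p_n}{\omega_n}\Big)\omega.$$
Add a round with these continuation values, using the mechanism from the induction hypothesis after $x=\mathbf 1$.

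The map $w$ is affine, and the coefficient of $x_n$ in $w_n$ is $p_n$. By (5) and Lemma 1, the only Nash equilibrium of $\Gamma(w)$ is $\mathbf 1$. Everyone then attends with certainty, and the value is $u(\mathbf 1)+a^j=a^{j+1}$. Taking $j=R-k$ completes the proof. ∎

### F. Proof of Theorem 3

We first check that $L^*$ is Lipschitz. Let $\gamma=\min_nv_n|m_n|>0$. Each $u_n$ is concave and vanishes at $q^0$, so
$$\chi\big((1-s)q+sq^0\big)\le(\chi(q)-s\gamma)^+\qquad(0\le s\le1).$$
Together with $\chi(q^0)=0$, this gives $0\le L^*(\rho)-L^*(\rho+\varepsilon)=O(\varepsilon)$. Moreover, $L^*$ is constant beyond $\bar\rho=\max_Q\chi$.

*Lower bound.* Fix a mechanism and an equilibrium. Let $k$ be the largest integer in $[0,R]$ with $Be^{\Lambda k}\le\delta$, and let $k=0$ if there is none. Then $k=\theta R+O(1)$.

By Theorem 1, after any history with $j\le k$ rounds left, the levels are within $O(Be^{\Lambda j})$ of $q^0$. These bounds sum to $O(1)$. Along every history, the last $k$ rounds therefore have total loss $kL(q^0)+O(1)$ and contribute $O(1)$ to each $\sum_ru_n(q^r)$.

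Let $R'=R-k$. If $R'=0$, we are done. Otherwise, let $\bar q$ be the expected average of the levels over the first $R'$ rounds.

Client $n$ can play a best response for $u_n$ in each of these rounds and then return to its equilibrium strategy. Payments are nonnegative, so this earns at least $R'm_n-O(1)$. By Jensen's inequality, its equilibrium value is at most $R'u_n(\bar q)+\mathbb E\pi_n/v_n+O(1)$. Comparing the two and summing over clients gives
$$\chi(\bar q)\le\frac{B+O(1)}{R'}\le\frac BR+O\Big(\frac1{R'}\Big).$$
The last step uses that $k>0$ implies $B\le1$.

By convexity of $L$, the expected loss in the first $R'$ rounds is at least
$$R'L(\bar q)\ge R'L^*(B/R)-O(1).$$
Adding the last $k$ rounds and dividing by $R$ proves the lower bound.

*Upper bound.* The mechanism that pays nothing has a unique equilibrium, with loss $L(q^0)$. This settles $B=0$.

For $B>0$, let $k\ge0$ be the least integer with $B_0:=\delta e^{-\Lambda k}\le B$. Then $k=\ln^+(1/B)/\Lambda+O(1)$. Put $\rho=\min\{(B-B_0)/R,\bar\rho\}$. Since $B_0\le1$, we have $L^*(\rho)\le L^*(B/R)+O(1/R)$.

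Let $q$ attain $L^*(\rho)$, and let $t_n=(m_n-u_n(q))^+$, so that $t\in\mathcal P_\rho$. With $s=R^{-1/4}$, define
$$z=(1-s)\big(U(q)+(0,t)\big)+sz^0.$$
By (4), Lemma 5 applies to $z$ with $\varepsilon=s\varepsilon_0$ and $r=K_2/\varepsilon^3=O(R^{3/4})$. Take $k_0=O(R^{3/4})$ from Lemma 4.

If $k+k_0>R$, then $1-\theta=O(R^{-1/4})$, and paying nothing meets the bound.

Otherwise $k=\theta R+O(1)$, and $\mathcal V_{k+k_0}(B_0)$ contains a ball of radius $r$. By Theorem 1, the corresponding mechanisms have total loss at most $kL(q^0)+O(r)$. Hence $\mathcal D_{k+k_0}$ contains a ball $a+r\mathbb B$ with $-a_0=kL(q^0)+O(r)$.

Repeated use of Lemma 5 gives $a+(R-k-k_0)z\in\mathcal D_R$. The resulting mechanism has budget $B_0+R\rho\le B$ and a unique equilibrium. Since $-z_0=L^*(\rho)+O(s)$, its expected total loss is at most
$$kL(q^0)+(R-k)L^*(B/R)+O(R^{3/4}).$$
Dividing by $R$ completes the proof. ∎

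### G. Proof of Proposition 1

The first-order condition at $q^0$ gives $H=\operatorname{diag}(3g_n/(q_n^0)^3)$. Hence $A=\frac13(J-I)\operatorname{diag}(q^0)$ and
$$M=I+\operatorname{diag}(\xi)(J-I),\qquad \xi_n=\frac{X_n-q_n^0}{3(1-q_n^0)}.$$
The $\xi_n$ are independent and centered. Their variances $\sigma_n^2$ sum to $\sigma^2$.

In the coordinates $y=(J-I)\lambda$, one step of the product is
$$y_n'=y_n+\sum_{m\ne n}\xi_my_m=\langle\xi,y\rangle+(1-\xi_n)y_n.$$
Use the norm $\|y\|_\sigma^2=\sum_n\sigma_n^2y_n^2$. By Lemma 2, $\Lambda$ is the growth rate of $\mathbb E\|y^k\|_\sigma$ from any nonzero starting vector. The upper bound follows from
$$\mathbb E\|y'\|_\sigma^2=\sum_n\sigma_n^2\Big(y_n^2+\sum_{m\ne n}\sigma_m^2y_m^2\Big)\le(1+\sigma^2)\|y\|_\sigma^2.$$

Now suppose that all $q_n^0\le1/2$, so that $|\xi_n|\le1/3$. Let $\eta=\mathbb E|\sum_n\xi_n|$. The Lindeberg central limit theorem and uniform integrability give $\eta/\sigma\to\sqrt{2/\pi}$.

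Start from $y^0=\mathbf 1$ and write $y^k=s_k\mathbf 1+z^k$. Here $s_0=1$, $z^0=0$, and, with a fresh $\xi$ at each step,
$$s_{k+1}=\langle\xi,y^k\rangle,\qquad z_n^{k+1}=(1-\xi_n)y_n^k.$$
Put $\alpha_k=\mathbb E|s_k|$ and $\zeta_k=\mathbb E\|z^k\|_\sigma$. For fixed $z$ we have $\mathbb E|\langle\xi,z\rangle|\le\|z\|_\sigma$, so
$$|\alpha_{k+1}-\eta\alpha_k|\le\zeta_k,\qquad \zeta_{k+1}\le\tfrac43(\sigma\alpha_k+\zeta_k).$$

For large $\sigma$ we have $\frac43(\sigma+2)\le2(\eta-2)$. Induction then gives $\zeta_k\le2\alpha_k$ and
$$(\eta-2)\alpha_k\le\alpha_{k+1}\le(\eta+2)\alpha_k.$$
Also $(\sigma-2)\alpha_k\le\mathbb E\|y^k\|_\sigma\le(\sigma+2)\alpha_k$. Therefore $|e^\Lambda-\eta|\le2$, which proves the asymptotic formula. ∎
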